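# Divergence Scaling and High-Rate Error Exponent of Stealth Communication over Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stealth code must be decodable at a receiver while the signal at a warden imitates a memoryless source. We study Gaussian channels with a Gaussian target and allow arbitrary randomized encoders. Suppose that the receiver and the warden have equal noise levels, the rate $R$ lies strictly between zero and capacity, and the error probability $\epsilon_n$ vanishes subexponentially in the block length $n$. Then the least unnormalized divergence is $(1+o(1))\sqrt{2n\mathbb V(R)\ln(1/\epsilon_n)}$ with an explicit $\mathbb V(R)$. For arbitrary noise levels, and message and key rates whose sum is below the warden's capacity, we prove a sphere-packing bound and a random-coding bound. They determine the optimal error exponent above a critical rate. The converses use a test channel built from the code by transporting the warden's observation to white Gaussian noise.

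## I. Introduction

A distribution matcher (DM) encodes a message so that the result looks like the output of a memoryless source. In stealth communication, the resemblance should be so close that a warden cannot tell the two apart. Hou and Kramer [1] showed that a vanishing unnormalized informational divergence guarantees this.

Schulte and Geiger [2] proved that binary one-to-one DMs of length $n$ miss this goal for nonuniform targets: their least divergence grows as $\frac12\ln n$. Kramer [3] extended the result to finite alphabets. Schulte and Geiger also observed that a noisy channel may change the picture, and they proposed randomized encoders as a remedy. Without noise, randomization does make the divergence vanish [4].

With noise there is a conflict. Reliable decoding needs gaps between the output distributions of different messages, and a warden whose channel is as good as the receiver's can see these gaps. They must be paid for with divergence or be filled by means of a secret key. We determine this price for Gaussian channels.

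Resolvability [5] provides first-order results [1], [6]. Finer results exist for covert communication at vanishing rate [7], [8] and for wiretap channels [9], and upper bounds on the output divergence of good channel codes appear in [10]. Without a stealth constraint, the high-rate error exponent of the Gaussian channel is due to Shannon [11], and its moderate deviations are treated in [12]. We know of no published converse that gives the exact price of reliability for stealth codes below capacity. At such rates an encoder can spend a positive rate of private randomness in any way it likes.

We prove two results.

- For equal noise levels, rates strictly between zero and capacity, and subexponentially vanishing error probability, we find the least divergence including its leading constant (Theorem 1).
- For arbitrary noise levels and a limited key rate, we find the optimal error exponent above a critical rate (Theorem 2).

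The codes (Section IV) have two layers, and the second has just enough codewords to look like noise to the warden. Their analysis adapts known ideas: superposition soft covering [13] and the weak receiver's decoding metric for broadcast channels [14], [15].

The main contribution is the converse (Section V). It follows the sphere-packing method [16], [17], but its test channel is nonlinear, has memory, and depends on the code. We construct it from the Rosenblatt transformation [18] and control it with a pointwise form of Rioul's proof of the entropy power inequality [19]. Related perturbations underlie the dimension-free anti-concentration bounds of Eldan and Lee [20] and Lehec [21]. The step that makes our bounds tight is a pair of convexity inequalities, (15) and (20), which show that Gaussian layers are extremal.

## II. Preliminaries

Logarithms are natural, $x^+=\max(x,0)$, and $\mathbb D$ denotes informational divergence. The standard Gaussian density in any dimension is $\phi$, and $\Phi$ is the scalar distribution function. The symbols $p(\cdot)$ and $p(\cdot|\cdot)$ denote the densities of the variables in their arguments. A bar denotes an average over $i=1,\dots,n$.

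A statement holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. We often use the following consequence of Markov's inequality: if $A>0$ and $\mathbb E A\le1$, then $\ln A\le o(n)$ whp.

A measurable map $\Psi:\mathbb R^n\to\mathbb R^n$ is *triangular* if $\Psi_i$ depends only on the first $i$ coordinates and is a $C^1$ bijection of the $i$th coordinate with derivative $d_i>0$. We call $(d_i)$ its *diagonal*. If $A$ has density $p$, then changing one variable at a time shows that the density of $\Psi(A)$, evaluated at $\Psi(A)$, is $p(A)/\prod_i d_i$.

The first lemma is standard.

**Lemma 1 (Transport of a Gaussian mixture).** Let $F$ be the distribution function of $A+N$, where $N$ is a standard Gaussian scalar independent of $A$. Then $T=\Phi^{-1}\circ F$ is a $C^1$ bijection with $0<T'\le1$.

*Proof.* The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. Hence
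$$0<F'(z)=\mathbb E\,\mathcal I(\Phi(z-A))\le\mathcal I(F(z)).$$
Now use $T'=F'/\mathcal I(F)$. ∎

**Lemma 2 (Pointwise entropy power inequality, after [19]).** Let $A,N'$ be independent standard Gaussian vectors and let $\Psi$ be triangular with diagonal $d_i=d_i(A)$. Fix $d>0$ and $\gamma\ge0$, and put $\lambda=d^2/(d^2+\gamma^2)$ and $\tilde Y=\Psi(A)+\gamma N'$. Then whp, uniformly in $\Psi$,
$$-\frac1n\ln p(\tilde Y)\ge\frac12\ln\big(2\pi e(d^2+\gamma^2)\big)+\frac\lambda n\sum_i\ln\frac{d_i}{d}-o(1).$$

*Proof.* Write $A=\sqrt\lambda B-\sqrt{1-\lambda}B'$ and $N'=\sqrt{1-\lambda}B+\sqrt\lambda B'$ with independent standard Gaussian $B,B'$. Given $B'$, the map $B\mapsto\tilde Y$ is triangular with diagonal
$$\sqrt{d^2+\gamma^2}\,(\lambda d_i/d+1-\lambda)\ge\sqrt{d^2+\gamma^2}\,(d_i/d)^\lambda .$$
Since $\|B\|^2=n+o(n)$ whp, the claim holds with $p(\tilde Y|B')$ in place of $p(\tilde Y)$. Finally, $\mathbb E[p(\tilde Y)/p(\tilde Y|B')]\le1$. ∎

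## III. Stealth Communication over Gaussian Channels

A code has $M$ messages and $K$ keys. The message–key pair $U$ is uniform, and the encoder is an arbitrary conditional distribution of $X\in\mathbb R^n$ given $U$. The receiver and the warden observe
$$Y=X+\sigma N_0,\qquad Z=X+N,$$
respectively. Here $\sigma>0$, and each of $N_0,N$ is standard Gaussian and independent of $(U,X)$. We write $W(y|x)$ for the receiver's channel density.

The receiver estimates the message from $Y$ and the key, with average error probability $P_e$. The target distribution is $Q=\mathcal N(0,1+P)$ with $P>0$, and we put
$$\Delta=\mathbb D(P_Z\|Q^n),\qquad C=\tfrac12\ln(1+P).$$
No separate power constraint is imposed. The codewords in Section IV have energy at most $nP(1+o(1))$.

For $\sigma=1$ we may take $Y=Z$. A code with $K=1$ is then a randomized DM whose noisy output must both match the target and be dematched.

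**Theorem 1 (Divergence scaling).** Let $\sigma=1$ and $0<R<C$. Let $\epsilon_n\to0$ with $\ln(1/\epsilon_n)=o(n)$. Among codes with $M=\lceil e^{nR}\rceil$ and $P_e\le\epsilon_n$,
$$\inf\,(\Delta+\ln K)=(1+o(1))\sqrt{2n\,\mathbb V(R)\ln(1/\epsilon_n)},$$
where
$$\mathbb V(R)=\frac{(P+2)(e^{2R}-1)}{(P+1)(P+1+e^{2R})}.\tag{1}$$
This asymptotic value is achieved with $K=1$. If $\ln(1/\epsilon_n)/\ln n\to\infty$, it is also achieved by codes with $\Delta\to0$.

As $R\to C$, (1) tends to the channel dispersion $P(P+2)/(2(P+1)^2)$. The usual way to operate below capacity is to add white Gaussian noise at the encoder. This creates a channel of capacity about $R$ and dispersion about $(1-e^{-4R})/2$, which exceeds (1). For $P=15$ and one bit per symbol, that dispersion is $0.469$, whereas $\mathbb V(R)=0.159$.

To state the second result, fix $\ell\in(0,C)$ and split the power as
$$P_1=(1+P)e^{-2\ell}-1,\qquad P_0=P-P_1,\qquad \tau=(1+P_1)^{-1/2}.\tag{2}$$
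Consider a test channel that multiplies the two signal parts by real gains $a$ and $b$ and adds noise of variance $\nu>0$. With $\omega=b^2P_1+\nu$ and $\Sigma=a^2P_0+\omega$, define
$$D(a,b,\nu)=\frac{(a-1)^2P_0+(b-1)^2P_1+\nu}{2\sigma^2}-\frac12\ln\frac{e\nu}{\sigma^2},$$
$$I_0=\frac12\ln\frac\Sigma\omega,\qquad I_1=\frac12\ln\frac{\Sigma}{(1+P_1)\nu},\qquad I=\max(I_0,I_1).$$
Let $E_0(\rho)=\min_{a,b,\nu}(D+\rho I)$ and
$$E_{\rm r}(R,\ell)=\max_{0\le\rho\le1}[E_0(\rho)-\rho R],\qquad E_{\rm sp}(R,\ell)=\sup_{\rho\ge0}[E_0(\rho)-\rho R].$$

**Lemma 3 (Optimal test channel).** For $\rho\ge0$, the minimizer of $D+\rho I$ is unique and continuous in $\rho$, and $E_0(\rho)\le P/(2\sigma^2)$. There are $\rho_0,\rho_1\ge0$ with sum $\rho$ such that the minimizer and $k=\sigma^{-2}+\rho/\Sigma$ satisfy
$$ka=\frac1{\sigma^2}=\frac{(1+\rho_1)b}{\nu},\qquad k(b-a)=\frac{\rho_0b}{\omega}.\tag{3}$$
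Here $\rho_0=0$ if $b^2>\nu$, and $\rho_1=0$ if $b^2<\nu$. In particular $0<a\le b$, and $a<1$ for $\rho>0$.

*Proof.* Use the coordinates $(a,b,\Sigma)$. Then $D$ is an affine function plus $-\frac12\ln(\Sigma-a^2P_0-b^2P_1)$, so it is strictly convex. Moreover,
$$I_0=-\tfrac12\ln\Big(1-\frac{a^2P_0}\Sigma\Big),\qquad I_1=-\tfrac12\ln\Big(1-\frac{a^2P_0+b^2P_1}\Sigma\Big)+\ln\tau$$
are convex because $x^2/\Sigma$ is jointly convex.

The point $(a,b,\nu)=(0,0,\sigma^2)$ has $I=0$ and $D=P/(2\sigma^2)$. Since $I\ge0$, the minimization can be restricted to the compact set $\{D\le P/(2\sigma^2)\}$. Existence, uniqueness and continuity follow.

At the minimizer, the gradient of $D+\rho_0I_0+\rho_1I_1$ vanishes for some weights supported on the terms that attain $I$. Note that $I_0\ge I_1$ exactly when $b^2\le\nu$. Differentiating in $a$, $b$ and $\nu$ gives
$$ka=\sigma^{-2},\qquad kb=\sigma^{-2}+\rho_0b/\omega,\qquad k=(1+\rho_1)/\nu+\rho_0/\omega,$$
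which imply (3). ∎

Let $R_{\rm cr}(\ell)$ be the value of $I$ at the minimizer for $\rho=1$, and let
$$R_{\max}(\ell)=I(1,1,\sigma^2)=\frac12\ln\frac{P+\sigma^2}{\sigma^2+P_1\min(1,\sigma^2)}.$$
We have $E_0(\rho)\le\rho R_{\max}$, and Lemma 3 gives $E_0(\rho)/\rho\to R_{\max}$ as $\rho\to0$. Both exponents are therefore positive exactly for $R<R_{\max}$. Also $R_{\rm cr}<R_{\max}$, because $(1,1,\sigma^2)$ is not the minimizer for $\rho=1$.

Let $E(R,\kappa)$ be the supremum of $\limsup_n-\frac1n\ln P_e$ over code sequences with $M=\lceil e^{nR}\rceil$, $K=\lceil e^{n\kappa}\rceil$ and $\Delta\to0$. For $R+\kappa>C$, ordinary Gaussian random codes already provide stealth, so we consider smaller key rates.

**Theorem 2 (Error exponent).** Let $\sigma>0$, $R>0$, $\kappa\ge0$ and $\ell=R+\kappa<C$. Then
$$E_{\rm r}(R,\ell)\le E(R,\kappa)\le E_{\rm sp}(R,\ell).$$
The upper bound holds even if only $\Delta=o(n)$ is required. The two bounds are equal if $R\ge R_{\rm cr}(\ell)$.

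The last assertion follows from $E_0(\rho)\le E_0(1)+(\rho-1)R_{\rm cr}$. If $\sigma\ge1$, then $R_{\max}(\ell)\le\ell$. For every $\ell$, the theorem then gives an exact positive exponent on the nonempty interval $R_{\rm cr}\le R<R_{\max}$. If $\sigma<1$, the interval $R_{\rm cr}\le R\le\ell$ may be empty.

## IV. Analysis of a Two-Layer Code

**Lemma 4 (Random coding).** Let $\ell_n\to\ell\in(0,C)$, let $\eta=\eta_n\to0$ with $\sqrt n\,\eta\to\infty$, and fix $\zeta\in(0,1)$. Put $n'=n-2$. For any sequences $M,K$, let
$$R'=\frac{\ln M}{n'}+\eta,\qquad x_n=n\ell_n-\ln(MK).$$
For large $n$ there are codes with
$$P_e\le c_\zeta\exp\big(-(1-\zeta)e^{-\eta}\,n'E_{\rm r}(R',\ell_n)\big),\tag{4}$$
$$\Delta\le(1+\zeta+o(1))\,x_n^++O(\sqrt n),\tag{5}$$
where $c_\zeta$ does not depend on $n$. If $x_n/\sqrt{n\ln n}\to-\infty$, these codes have $\Delta\to0$.

*Proof.* **Construction.** Take $P_0,P_1$ from (2) at $\ell_n$. Under a reference law, let $V\sim\mathcal N(0,P_0)^n$ and $X-V\sim\mathcal N(0,P_1)^n$ be independent. Let $X_\parallel$ be the projection of $X$ onto the line through $V$, and let $X_\perp=X-X_\parallel$.

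Let $\mathcal S$ be the event that $\|X_\parallel\|^2/(n'P_0)$ and $\|X_\perp\|^2/(n'P_1)$ both lie in $[e^{-\eta},e^\eta]$. These ratios deviate from one on the scale $n^{-1/2}$, so $\mathcal S$ holds whp. Condition the reference law on
$$\mathcal S\cap\{\Pr(\mathcal S|V)\ge1/2\},$$
an event of probability $\pi_n\to1$. The conditioned law is rotation invariant. Its joint density is at most $1/\pi_n$ times the reference density, and its density of $X$ given $V$ is at most twice the reference one.

Using the conditioned law, draw an independent center $V(u)$ for each $u$. Given the center, draw $L=\lceil(1+P_1)^{n/2}\rceil$ independent words $X(u,j)$. The encoder chooses $j$ uniformly.

**Divergence.** Define
$$J_0=\ln\frac{p_{\rm ref}(Z|V)}{MK\,Q^n(Z)},\qquad J_1=\ln\frac{\phi(Z-X)}{MKL\,Q^n(Z)}.$$
Condition on the transmitted center, the transmitted word and $Z$, and apply Jensen's inequality to the other words. The density bounds then give
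$$\mathbb E\Delta\le\mathbb E\ln\big(\pi_n^{-1}+2e^{J_0}+e^{J_1}\big)\le\pi_n^{-1}\,\mathbb E_{\rm ref}\ln\big(1+3e^{\max(J_0,J_1)}\big)+o(1).\tag{6}$$
Under the reference law, $J_0$ and $J_1$ have means at most $x_n$. After centering, each is a sum of $n$ iid variables whose moment generating functions are uniformly bounded near zero. Hence (6) is at most $\pi_n^{-1}x_n^++O(\sqrt n)$.

Next use $\ln(1+y)\le y^s/s$ with $s=\sqrt{(\ln n)/n}$. The last expectation in (6) is at most $(6/s)\exp(sx_n+O(\ln n))$. This tends to zero if $x_n/\sqrt{n\ln n}\to-\infty$.

**Error probability.** Among the $u$ that have the correct key, the decoder maximizes the score
$$\max\left\{\ln\frac{\|Y\|}{\operatorname{dist}(Y,\operatorname{span}V(u))},\ \max_j\ln\frac{\tau\|Y\|}{\operatorname{dist}(Y,\operatorname{span}\{V(u),X(u,j)\})}\right\}.$$
The squared distance from a unit vector to a uniformly random plane through the origin has distribution function $x^{n'/2}$ on $[0,1]$. The distance to a line in that plane is no smaller. Given $Y$, a wrong message thus has score at least $y$ with probability at most
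$$(1+L\tau^{n'})e^{-n'y}\le(3+2P)e^{-n'y}.$$

For the transmitted word write $Y=aX_\parallel+bX_\perp+Y_\perp$, where $Y_\perp$ is orthogonal to both parts and $\|Y_\perp\|^2=n'\nu$. Because $\mathcal S$ holds, the correct message has score at least $I(a,b,\nu)-\eta$. The union bound gives
$$\mathbb EP_e\le(3+2P)\,\mathbb E\exp\big(-n'(I-R')^+\big).\tag{7}$$

Again by $\mathcal S$, we have $n'D(a,b,\nu)\le e^\eta H$, where
$$H=\tfrac12(\xi_1^2+\xi_2^2)+\tfrac{n'}2(\chi-1-\ln\chi).$$
Here $\xi_1,\xi_2$ are standard Gaussian, $n'\chi$ is chi-square with $n'$ degrees of freedom, and the three are independent. By Chernoff's bound, the last term of $H$ exceeds $y$ with probability at most $2e^{-y}$. Hence $\mathbb Ee^{(1-\zeta)H}\le2/\zeta^2$.

Multiplying the exponent in (7) by $(1-\zeta)e^{-\eta}<1$ can only increase the bound. Inserting $(I-R')^+\ge E_{\rm r}(R',\ell_n)-D$ then gives (4) on average.

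Finally, by Markov's inequality, some code satisfies both $\Delta\le(1+\zeta)\mathbb E\Delta$ and $P_e\le(3/\zeta)\mathbb EP_e$. ∎

*Achievability in Theorem 2.* Take $\eta=n^{-1/3}$ and $\ell_n=\ell-\eta$. Then $x_n\le-n^{2/3}$, so $\Delta\to0$. A small change of $\ell$ changes $D$ by a factor near one and $I$ by a small additive amount, uniformly in $(a,b,\nu)$. Thus $E_{\rm r}$ is continuous, and (4) gives the exponent $(1-\zeta)E_{\rm r}(R,\ell)$. Let $\zeta\to0$. ∎

*Achievability in Theorem 1.* Let $\sigma=1$. At $(a,b,\nu)=(1,1,1)$, the function $D$ and its gradient vanish, and its Hessian is $\operatorname{diag}(P_0,P_1,1/2)$. Put
$$\mu=\frac{P_0}{(1+P)(2+P_1)}\in(0,1).$$
The smooth function $(1-\mu)I_0+\mu I_1\le I$ has value $\ell$ at this point and gradient $\big(P_0/(1+P),\,-\mu P_1,\,-\mu\big)$. The squared norm of this gradient with respect to the inverse Hessian is
$$\frac{P_0}{(1+P)^2}+\mu^2(P_1+2)=\frac{P_0(P+2)}{(1+P)^2(P_1+2)}=\mathbb V(\ell).$$
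The minimizer of $D+\rho I$ has $D\le\rho\ell$, so it tends to $(1,1,1)$ as $\rho\to0$. Taylor expansion gives, locally uniformly in $\ell$,
$$E_0(\rho)\ge\rho\ell-(1+o(1))\,\rho^2\,\mathbb V(\ell)/2.\tag{8}$$

From now on write
$$\Lambda_n=\ln(1/\epsilon_n),\qquad \Gamma_n=\sqrt{2n\mathbb V(R)\Lambda_n},$$
so that $\sqrt n\ll\Gamma_n\ll n$. Fix $c>1$ and $\zeta>0$ with $(1-\zeta)c^2>1$. Apply Lemma 4 with $\ell_n=R+c\Gamma_n/n$ and $n^{-1/2}\ll\eta\ll\Gamma_n/n$.

Choosing $\rho=(\ell_n-R')/\mathbb V(R)$ in (8) gives $n'E_{\rm r}(R',\ell_n)\ge(c^2-o(1))\Lambda_n$. Since $\Lambda_n\to\infty$, (4) yields $P_e\le\epsilon_n$ for large $n$.

For $K=1$, (5) gives $\Delta\le(1+\zeta+o(1))c\Gamma_n$. If $\Lambda_n/\ln n\to\infty$, the choice $K=\lceil e^{c^2\Gamma_n}\rceil$ gives $\Delta\to0$. Let $c\to1$ and $\zeta\to0$ sufficiently slowly. ∎

The optimal weight $\mu$ lies strictly between zero and one. The decoder therefore benefits from both terms of its score: an error requires the noise to obscure the center and the transmitted word at the same time.

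## V. Converse for Arbitrary Encoders

### A. Geometry of a Stealth Code

We begin with the usual change of measure.

**Lemma 5 (Change of measure).** Let $\tilde Y$ have a conditional density given $(U,X)$, and let $q$ be a positive density. Suppose that, with probability at least $\delta$,
$$\ln\frac{p(\tilde Y|X,U)}{W(\tilde Y|X)}\le x\qquad\text{and}\qquad\ln\frac{p(\tilde Y|U)}{q(\tilde Y)}\le y .$$
Then $e^xP_e+e^y/M\ge\delta$.

*Proof.* Run the decoder on $\tilde Y$. The probability that it errs and the first inequality holds is at most $e^xP_e$. On an observation drawn from $q$ independently of $U$, it is correct with probability $1/M$. The probability that it is correct on $\tilde Y$ and the second inequality holds is therefore at most $e^y/M$. ∎

A general code has no centers, so a test channel cannot scale two layers separately. The following construction supplies a substitute.

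Let $F_i$ be the conditional distribution function of $Z_i$ given $(U,Z_1,\dots,Z_{i-1})$, and put
$$T_i=\Phi^{-1}\circ F_i,\qquad G_i=T_i(Z_i),\qquad t_i=T_i'(Z_i),\qquad r_i=\ln(t_i/\tau).$$
The vector $G$ is standard Gaussian and independent of $U$. Given $U$, the map $Z\mapsto G$ is triangular with diagonal $(t_i)$. Since $N_i$ is independent of $(U,X,Z_1,\dots,Z_{i-1})$, Lemma 1 gives
$$0<t_i\le1.\tag{9}$$
If $X$ were a center $V(U)$ plus white noise of power $P_1$, we would have $G=\tau(Z-V(U))$ and $t_i=\tau$.

Let $\imath=\ln[p(Z|U)/Q^n(Z)]$. We have $p(Z|U)\le MK\,p(Z)$ and $\mathbb E(\ln[p(Z)/Q^n(Z)])^+\le\Delta+1$. Hence
$$\mathbb E(\imath-\ln M)^+\le\ln K+\Delta+1.\tag{10}$$

**Lemma 6 (Typical behavior).** Suppose that $\Delta=o(n)$ and $\frac1n\ln(MK)\to\ell\in(0,C)$. Then the following hold.

1. In probability, $\|Z\|^2/n\to1+P$, $\|X\|^2/n\to P$ and $\langle X,Z\rangle/n\to P$.
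2. The variables $(\langle G,N\rangle-n\bar t)/\sqrt n$ and $(\langle Z,N\rangle-n)/\sqrt n$ are bounded in probability.
3. Whp, $\imath/n=\ell+\bar r+o(1)$ and $-\ell-o(1)\le\bar r\le o(1)$.

*Proof.* Data processing gives $P_Z(\mathcal A)\ln(1/Q^n(\mathcal A))\le\Delta+\ln2$ for every event $\mathcal A$. Under $Q^n$, a fixed deviation of $\|Z\|^2/n$ from $1+P$ has exponentially small probability. This proves the first limit.

Given $X$, the variable $\langle X,N\rangle$ is Gaussian with variance $\|X\|^2$, and $\|X\|\le\|Z\|+\|N\|$. Thus $\langle X,N\rangle/\sqrt n$ is bounded in probability. The rest of item 1 and the second claim of item 2 follow.

Given $(U,X,Z_1,\dots,Z_{i-1})$, Gaussian integration by parts shows that
$$G_iN_i-t_i=N_iT_i(X_i+N_i)-T_i'(X_i+N_i)$$
has mean zero. These martingale differences have $L^2$ norm at most $\sqrt3+1$. This proves the first claim of item 2.

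The identity $p(Z|U)=\phi(G)\prod_it_i$ and the equality $\ell=\ln(\tau\sqrt{1+P})$ give $\imath/n=\ell+\bar r+o(1)$ whp. Finally, whp $\imath\le n\ell+o(n)$ by (10), and $\imath\ge-o(n)$ because $\mathbb Ee^{-\imath}\le1$. ∎

### B. Converse in Theorem 1

Suppose that, along a subsequence, $P_e\le\epsilon_n$ and $\Delta+\ln K\le c\Gamma_n$ for some $c\in(0,1)$. Fix $c<c_1<c_2<c_3<1$. Lemma 6 applies with $\ell=R$.

By (10) and Markov's inequality, the event
$$\imath\le\ln M+c_1\Gamma_n\tag{11}$$
has probability at least $1-c/c_1-o(1)$. Lemma 5 with $\tilde Y=Z$, $q=Q^n$ and $x=0$ shows that $\imath\ge\ln M-\sqrt n$ whp. Together with Lemma 6, this gives $\bar r=o(1)$ whp.

**The perturbation.** Put
$$\alpha=\frac1{1+P},\qquad\beta=\frac{(1+\alpha)\tau}{1+\tau^2},\qquad S=\beta G-\alpha Z,\qquad s_i=\beta t_i-\alpha,$$
$$A=\bar s-\frac{\alpha\langle S,Z\rangle}n,\qquad B=\overline{s^2}+\frac{\|S\|^2}n .$$
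Whp, $|A|$ and $B$ are bounded by a constant.

For a small deterministic $\theta>0$, let $\tilde Y=Z+\theta S$. Given $U$, the map $Z\mapsto\tilde Y$ is triangular with diagonal $1+\theta s_i$. Therefore, whp,
$$\ln\frac{p(\tilde Y|U)}{Q^n(\tilde Y)}=\imath-\sum_i\ln(1+\theta s_i)+\frac\alpha2\big(\|\tilde Y\|^2-\|Z\|^2\big)=\imath-n\theta A+O(n\theta^2),\tag{12}$$
$$\ln\frac{p(\tilde Y|X,U)}{W(\tilde Y|X)}=\ln\frac{\phi(N)}{\phi(N+\theta S)\prod_i(1+\theta s_i)}=\theta\big(\langle S,N\rangle-n\bar s\big)+\frac{n\theta^2}2B+O(n\theta^3).\tag{13}$$
Thus $A$ measures the information that the perturbation destroys, and $B$ measures how unlikely the channel is to produce it.

**Comparison with a Gaussian layer.** Since $S+\alpha Z=\beta G$, Lemma 6 gives, whp,
$$2A-B=\overline{2s-s^2}-\beta^2+\alpha+o(1)=\frac1n\sum_if(r_i)+o(1),\tag{14}$$
where, with $t=\tau e^r$,
$$f(r)=2(1+\alpha)\beta t-\beta^2(1+t^2)-\alpha(1+\alpha).$$
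Because $2\beta\le1+\alpha$, we have
$$f''(r)=2\beta t\,(1+\alpha-2\beta t)\ge0\qquad\text{for }t\le1.\tag{15}$$
Using $\tau^2=\alpha e^{2R}$, we also find
$$f(0)=(1+\alpha)\frac{\tau^2-\alpha}{1+\tau^2}=\mathbb V(R).$$
By (9) and (15), $f(r_i)\ge f(0)+f'(0)r_i$. Since $\bar r=o(1)$, (14) yields $2A-B\ge\mathbb V(R)-o(1)$ whp. As $B\ge0$ and $A^2\ge(2A-B)B$, it follows that whp
$$A\ge\mathbb V(R)/3,\qquad B\le\frac{A^2}{\mathbb V(R)-o(1)}.$$

**Choice of $\theta$.** Cover the bounded range of $A$ by finitely many intervals $[A_0,A_0c_3/c_2]$ with $A_0\ge\mathbb V(R)/3$. For one of them, which may depend on $n$, the event that it contains $A$ and (11) holds has probability bounded away from zero. Choose
$$\theta=\frac{c_2\Gamma_n}{nA_0}.$$
Then $\theta\to0$ and $n\theta^2=O(\Lambda_n)=o(\Gamma_n)$. By item 2 of Lemma 6, the linear term in (13) is of order $\sqrt{\Lambda_n}$ in probability.

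With probability bounded away from zero, (12) is therefore at most $\ln M-(c_2-c_1-o(1))\Gamma_n$, and (13) is at most $(c_3^2+o(1))\Lambda_n$. Both terms on the left of the conclusion of Lemma 5 then tend to zero, which is a contradiction. ∎

### C. Converse in Theorem 2

Consider a code sequence with $\Delta=o(n)$. Lemma 6 applies with $\ell=R+\kappa$. In this subsection, $(a,b,\nu)$ and $D,I,\omega,\Sigma,k$ refer to the minimizer of Lemma 3, as functions of $\rho$.

**The range of $\rho$.** Let $\rho_-$ be the supremum of the $\rho$ for which $b^2>\nu$, or zero if there are none. At any such $\rho$, (3) gives $a=b$, and hence $I>\ell$. Since $\rho I\le P/(2\sigma^2)$, the supremum is finite. By continuity, $b^2\le\nu$ for all $\rho\ge\rho_-$. We claim that
$$a=b\quad\text{and}\quad D\le E_{\rm sp}(R,\ell)\qquad\text{at }\rho=\rho_-.\tag{16}$$
If $\rho_-=0$, the minimizer is $(1,1,\sigma^2)$ and $D=0$. Otherwise, continuity gives $a=b$ and $b^2=\nu$. Then $I=\ell\ge R$, and so $D\le E_0(\rho_-)-\rho_-R$.

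**The test channel.** For fixed $\rho\ge\rho_-$, let $N'$ be a fresh standard Gaussian vector and put
$$\tilde Y=aZ+\beta G+\gamma N',\qquad\beta=\frac{b-a}\tau\ge0,\qquad\gamma=\sqrt{\nu-b^2}.$$
Define the constants $\lambda=b^2/\nu$ and $\lambda'=b^2/(\tau^2\omega)$, and the random variables
$$\delta_t=\bar t-\tau,\qquad\delta_g=\frac{\langle G,X\rangle}n-\tau P_1,\qquad h=\frac1n\sum_i\ln\frac{a+\beta t_i}{b}.$$

Given $(U,X)$, the vector $aZ+\beta G$ is a triangular function of $N$ with diagonal $a+\beta t_i$. Given $U$, it is a triangular function of $G$ with diagonal $a/t_i+\beta$. Apply Lemma 2 with $d=b$ and with $d=b/\tau$, respectively, noting that $b^2/\tau^2+\gamma^2=\omega$. Whp,
$$-\tfrac1n\ln p(\tilde Y|X,U)\ge\tfrac12\ln(2\pi e\nu)+\lambda h-o(1),$$
$$-\tfrac1n\ln p(\tilde Y|U)\ge\tfrac12\ln(2\pi e\omega)+\lambda'(h-\bar r)-o(1).$$

Lemma 6 gives $\langle G,Z\rangle/n=1/\tau+\delta_t+\delta_g+o(1)$ whp, and therefore
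$$\tfrac1n\|\tilde Y\|^2=\Sigma+2a\beta(\delta_t+\delta_g)+o(1),\qquad\tfrac1n\langle\tilde Y,X\rangle=aP_0+bP_1+\beta\delta_g+o(1).$$
Take $q=\mathcal N(0,\Sigma)^n$. Whp, the two log-likelihood ratios in Lemma 5 are at most $n\hat D(\rho)+o(n)$ and $n\hat I(\rho)+o(n)$, where
$$\hat D(\rho)=D+\frac\beta{\sigma^2}\big(a\delta_t+(a-1)\delta_g\big)-\lambda h,\tag{17}$$
$$\hat I(\rho)=I+\frac{a\beta}\Sigma(\delta_t+\delta_g)-\lambda'(h-\bar r).\tag{18}$$

**Comparison with a Gaussian layer.** In $\hat D+\rho\hat I$, the coefficient of $\delta_g$ is $\beta(ka-\sigma^{-2})$, which vanishes by (3). Put $w=\lambda+\rho\lambda'$ and, with $t=\tau e^r$,
$$\psi(r)=ka\beta(t-\tau)-w\ln\frac{a+\beta t}b+\rho\lambda'r .$$
Then
$$\hat D(\rho)+\rho\hat I(\rho)=E_0(\rho)+\frac1n\sum_i\psi(r_i).\tag{19}$$

If $\rho_1>0$, then $b^2=\nu$ and $\lambda=\lambda'=1$. In every case, (3) and $b=a+\beta\tau$ thus give
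$$w=(1+\rho_1)\lambda+\rho_0\lambda'=kab+\frac{kb(b-a)}{\tau^2}=k(a+\beta\tau)\Big(a+\frac\beta\tau\Big)\ge k(a+\beta)^2 .$$
It follows that
$$\psi''(r)=a\beta t\left(k-\frac{w}{(a+\beta t)^2}\right)\le0\qquad\text{for }t\le1.\tag{20}$$
Moreover, $\psi(0)=0$ and
$$\psi'(0)=\rho\lambda'-k\beta^2=\frac{\rho b^2-\rho_0b(b-a)}{\tau^2\omega}\ge0 .$$
By (9) and (20), the average in (19) is at most $\psi'(0)\bar r$. By Lemma 6, this is at most $o(1)$ whp. We conclude that, whp,
$$\hat D(\rho)+\rho\hat I(\rho)\le E_0(\rho)+o(1).\tag{21}$$

**Choice of $\rho$.** Fix $\rho_+>\max\{\rho_-,P/(\sigma^2R)\}$ and $0<\eta<R/2$. Since $\mathbb E[W(\tilde Y|X)/p(\tilde Y|X,U)]\le1$, we have $\hat D(\rho_+)\ge-o(1)$ whp. By (21) and Lemma 3, whp $\hat I(\rho_+)\le R/2+o(1)<R-\eta$.

Whp, $\delta_t$, $\delta_g$ and $\bar r$ are bounded by a constant. The function $\ln((a+\beta t)/b)$ is uniformly continuous in $(\rho,t)\in[\rho_-,\rho_+]\times[0,1]$. By (18), there is thus a finite grid from $\rho_-$ to $\rho_+$, independent of $n$, such that whp $\hat I$ changes by at most $\eta$ between neighboring points. Whp, all preceding estimates hold at every grid point.

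Consider the first grid point with $\hat I\le R-\eta$. If it is $\rho_-$, then $\beta=h=0$, and (16) and (17) give $\hat D\le E_{\rm sp}(R,\ell)$. Otherwise $\hat I\ge R-2\eta$ at this point, and (21) applies. In both cases,
$$\hat I\le R-\eta,\qquad\hat D\le E_{\rm sp}(R,\ell)+2\eta\rho_++o(1).\tag{22}$$

Since the grid is finite, there is a constant $\delta>0$ such that, for each large $n$, some deterministic grid point satisfies (22) and the likelihood-ratio bounds with probability at least $\delta$. Lemma 5 yields
$$e^{n(E_{\rm sp}(R,\ell)+2\eta\rho_++o(1))}P_e+e^{-n(\eta-o(1))}\ge\delta .$$
Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

## VI. Conclusion and Outlook

Randomization removes the logarithmic divergence of noiseless distribution matching. When the dematcher and the warden face the same Gaussian noise level, a larger divergence remains for every keyless encoder. We determined it to leading order at each rate strictly between zero and capacity, for subexponentially vanishing error probability. The same method gives a sphere-packing bound for stealth codes with a limited key rate, and this bound is tight above a critical rate.

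Three cases are not settled here. The first is the constant for a fixed, nonvanishing error probability. The second is the exponent below the critical rate, which is not fully known even without a stealth constraint. The third is the corresponding problem for discrete channels, where the transport maps used here are unavailable.
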